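# Minimax Limits of Learning Multi-level Point Processes from Their Super-positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-level log-Gaussian Cox process assigns a point process to each of $n$ accounts on each of $m$ days. We determine what can be learned about the account-day level when only the account and day super-positions are observed, with times rounded to $K$ equal bins. The covariance functions are assumed Lipschitz, and the baseline intensity bounded above and below. For $m\le n\le m^3$, the minimax rate for the account-day covariance at a point is
$$\min\left\{1,\ \max\left[(nm)^{1/4}K^{-1/2},\,(nm)^{-1/4}\right]\right\}.$$
For $m\le n\le m^\gamma$ with $\gamma<4$, the minimax risk tends to zero if and only if $K/\sqrt{nm}\to\infty$. The account-day scores remain unpredictable on average as long as $K=o(nm)$. There is thus a wide range of resolutions in which the covariance of the interactions can be learned although the individual interactions cannot.

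**Keywords:** Broken Sample, Log-Gaussian Cox Process, Minimax Lower Bound, Multi-level Analysis, Super-position

## 1. Introduction

Event times collected by trading or social media platforms carry two labels, an account and a day. Xu et al. (2020) model such data by a log-Gaussian Cox process with latent effects at the account, day and account-day levels. Much of their methodology runs on *super-positions*, which pool an account's events over days or a day's events over accounts. They use super-positions to predict account and day scores, to assess fit, and to select all three bandwidths, including the account-day one. Their covariance estimators, however, need both labels of every event.

We ask how far the super-position approach can be taken. Can it also deliver the account-day covariance and scores? The same question arises when a platform releases account profiles and daily profiles but withholds individual records.

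The answer depends on the clock. Exact times link the two super-positions event by event, so nothing is lost. When times are rounded to $K$ bins, each bin contains about $nm/K$ events, and we see only the margins of an $n\times m$ table.

We find two thresholds. The account-day covariance becomes estimable when $K$ passes $\sqrt{nm}$, at which point a bin still holds about $\sqrt{nm}$ events. The account-day scores remain unpredictable until $K$ is of order $nm$. In between, the covariance can be estimated with effective sample size $K^2/(nm)$, and no better. These statements assume Lipschitz covariances and a bounded baseline. The first threshold is proved for $m\le n\le m^\gamma$ with $\gamma<4$, and the full rate for $m\le n\le m^3$.

The main difficulty is the lower bound. Interactions leave traces in the account totals, in the day totals and in the dependence between them, and the same interactions appear in every bin. All these traces must be hidden at once without leaving the Gaussian model.

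### 1.1 Literature review

Xu et al. (2020, Theorem 1) prove a uniform error bound of order $(n^{-1/2}+m^{-1/2})h^{-2}$ for the account-day covariance, using fully labelled events and a bandwidth $h$. They give no lower bound. We know of no earlier rate for this covariance from super-positions.

Inference from table margins is classical in ecological inference, mainly for small tables (Plackett, 1977; Wakefield, 2004). A single bin is also a *broken sample* in the sense of DeGroot et al. (1971). Bai and Hsing (2005) and Jiao et al. (2025) characterize when dependence can be detected in one broken sample with a known joint law, and Gong et al. (2026) treat hidden linear dependence. Our Lemma 1 builds on this second-moment analysis and on centered expansions of permutation mixtures as in Han and Niles-Weed (2024). In our problem there are many broken samples, and their joint and marginal laws are unknown, high-dimensional and time-varying.

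The order $\sqrt{nm}$ also occurs in independence testing from paired observations, both discrete (Diakonikolas and Kane, 2016) and Gaussian (Ramdas et al., 2016). The Gaussian result is the closest analogue of our first threshold, with a bin as one observation. It assumes a sample size at least proportional to $n+m$, which fails at our threshold when $n\gg m$. In that case most account counts in a bin are zero, so they are also far from Gaussian.

### 1.2 Organization of the paper

Section 2 gives the model and an estimator. Section 3 states the results, and Section 4 relates them to the stock trading data. The proofs are in the appendices.

## 2. Estimation from Super-positions

### 2.1 Model formulation

Given the latent processes, let $N_{ij}$ be independent Poisson processes on $[0,1]$ with intensities
$$\lambda_{ij}(t)=\lambda_0(t)\exp[X_i(t)+Y_j(t)+Z_{ij}(t)],\qquad i\le n,\ j\le m.$$
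Divide $[0,1]$ into equal bins $I_1,\dots,I_K$. We observe only
$$S_{ki}=\sum_j N_{ij}(I_k),\qquad T_{kj}=\sum_i N_{ij}(I_k).$$
The total in bin $k$ is $L_k=\sum_iS_{ki}$. Our conditions are symmetric in accounts and days, so we take $m\le n$. Write
$$M=nm,\qquad K_*=\min(K,M),\qquad r=\min\{1,(M/K_*^2)^{1/4}\}.$$

### 2.2 Covariance estimation

The account and day proportions in a bin are computed from the same events, so their sampling errors are correlated. This correlation carries the interaction. We isolate it by differencing adjacent bins, as in difference-based variance estimation (Rice, 1984).

If $K>M$, first merge runs of $\lceil K/M\rceil$ bins. Group the bins into consecutive pairs, called blocks, and discard leftovers. For a block $\ell$ with bins $k,k'$, define the $n\times m$ matrices
$$\widehat C_\ell=\frac{L_kL_{k'}}{L_k+L_{k'}}\left(\frac{S_k}{L_k}-\frac{S_{k'}}{L_{k'}}\right)\left(\frac{T_k}{L_k}-\frac{T_{k'}}{L_{k'}}\right)^{\!\top},\qquad \widehat P_\ell=\frac{S_kT_{k'}^\top}{L_kL_{k'}}.$$
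Set both to zero if either bin is empty.

Given a bandwidth $h$, let $J=\lceil K_*h/16\rceil$. Let $\bar C_s,\bar P_s$ be the averages over the $J$ odd-numbered blocks nearest to $s$. Let $\bar C'_t,\bar P'_t$ be the averages over the $J$ even-numbered blocks nearest to $t$. Our estimator of $R_Z(s,t)=\mathrm{Cov}[Z_{ij}(s),Z_{ij}(t)]$ is
$$\widehat R_{Z,h}(s,t)=\log\left[1+\frac{\mathrm{tr}(\bar C_s^\top\bar C'_t)}{\mathrm{tr}(\bar P_s^\top\bar P'_t)}\right].\tag{1}$$
The bracket is truncated to $[e^{-C_0},e^{C_0}]$, with $C_0$ as in condition C2 below. We set (1) to zero if the denominator vanishes.

## 3. Asymptotic Properties

Fix $C_0\ge2$, and let $\mathcal P$ be the class of models satisfying the following conditions.

**[C1]** The families $(X_i)$, $(Y_j)$ and $(Z_{ij})$ are mutually independent. Their members are measurable centered Gaussian processes with covariance functions $R_X$, $R_Y$ and $R_Z$. The $Z_{ij}$ are independent.

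**[C2]** We have $C_0^{-1}\le\lambda_0\le C_0$. For $W=X,Y,Z$, we have $|R_W|\le C_0$ and $|R_W(s,t)-R_W(s',t)|\le C_0|s-s'|$.

Condition C2 corresponds to the first-order smoothness in condition C1 of Xu et al. (2020), but allows a rough baseline. Dependence among the day effects, or among the account effects, is unrestricted. Below, $c$ and $C$ denote positive constants depending only on $C_0$ and $\gamma$.

### 3.1 Limits of covariance estimation

Define the minimax risk
$$\mathcal R(s,t)=\inf_{\widehat R}\sup_{\mathcal P}\mathbb E|\widehat R-R_Z(s,t)|,$$
where the infimum is over all functions of $(S,T)$.

**Theorem 1** *Fix $1\le\gamma<4$, and let $m\to\infty$ with $m\le n\le m^\gamma$.*

*(a) For all large $m$, all $K\ge1$ and all $s,t\in[0,1]$, we have $\mathcal R(s,t)\ge cr$.*

*(b) For every sufficiently small fixed $a>0$, there are two sequences of models in $\mathcal P$, with $R_Z\equiv0$ and $R_Z\equiv a^2$, whose laws of $(S,T)$ are within total variation distance*
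$$C\left(a^2K/\sqrt{nm}\right)^{1/4}+o(1).$$

The proof is given in Appendix A.

By part (b), when $K=o(\sqrt{nm})$, an account-day effect of fixed variance can be invisible to every test based on super-positions. In the models we construct, all latent processes are independent, and the account and day variances tend to zero.

**Theorem 2** *Let $n\ge m\ge24$, $K\ge\sqrt M$ and $1/K_*\le h\le1$. Under conditions C1–C2, for all $s,t\in[0,1]$,*
$$\mathbb E\left|\widehat R_{Z,h}(s,t)-R_Z(s,t)\right|\le C\left(h+\frac{\sqrt M}{K_*h}+\frac1m\right).$$

The proof is given in Appendix B.

**Corollary 1** *Let $m\to\infty$.*

*(a) If $m\le n\le m^3$, then $\mathcal R(s,t)\asymp r$, uniformly in $K,s,t$.*

*(b) If $m\le n\le m^\gamma$ with $\gamma<4$, then $\mathcal R(s,t)\to0$ if and only if $K/\sqrt{nm}\to\infty$. The same holds for the minimax risk of the largest eigenvalue of $R_Z$.*

**Proof** Take $h=r$ in Theorem 2, or use the zero estimator if $K<\sqrt M$. This gives $\mathcal R\le C(r+1/m)$, and $1/m\le M^{-1/4}\le r$ when $n\le m^3$. Theorem 1(a) gives the converse. Since (1) is bounded, it is consistent in $L^2([0,1]^2)$ when $r\to0$. Symmetrization and Weyl's inequality then give consistency of the eigenvalue. The converse for the eigenvalue follows from Theorem 1(b) with small $a$. ∎

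The two models used for Theorem 1(a) do not depend on $K$ once $K\ge M$. By martingale convergence along $K=2^l$, the lower bound $c(nm)^{-1/4}$ therefore holds for exact times, and hence for fully labelled data. For $n\le m^3$, super-positions with $nm$ bins thus attain the best pointwise rate available from the complete records.

We have not determined the rate for every $K$ when $n>m^3$, or the threshold when $n\ge m^4$.

### 3.2 Limits of score prediction

Let $\xi^Z_{ij}$ be the score of $Z_{ij}$ on any one eigenfunction of $R_Z$, with eigenvalue $\eta^Z>0$. Predicting it by zero gives mean squared error $\eta^Z$.

**Theorem 3** *Under conditions C1–C2, for all $n\ge m\ge2$ and $K\ge1$, any predictors $\widehat\xi_{ij}$ based on $(S,T)$ satisfy*
$$\frac1{nm}\sum_{i,j}\mathbb E(\widehat\xi_{ij}-\xi^Z_{ij})^2\ge\eta^Z\left[1-C\left(\frac K{nm}+\frac1{\sqrt m}\right)\right].$$
*This remains true if the model and all the $X_i$ and $Y_j$ are known.*

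The proof is given in Appendix C.

The scale $K\asymp nm$ is the right one. The expected number of events of $N_{ij}$ that share a bin with another event is $O(nm/K)$. Hence, if $K/(nm)\to\infty$, the binned process $N_{ij}$ can be read off from $(S,T)$ with probability tending to one.

## 4. Implications for Stock Trading Data

The data of Xu et al. (2020) have $n=157{,}203$ and $m=672$, so $n<m^2$ and $\sqrt{nm}\approx10{,}300$. A four-hour session has $240$ minutes and $14{,}400$ seconds. Profiles recorded by the minute are therefore far below the first threshold. Profiles recorded by the second are near it, and far below the second threshold $nm\approx10^8$. These comparisons concern orders of magnitude only, since we do not track constants.

## Appendix A: Proof of Theorem 1

We use three standard facts.

**(F1)** For independent centered variables and $p\ge2$, $\|\sum\zeta_l\|_p\le C_p(\sum\|\zeta_l\|_p^2)^{1/2}$.

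**(F2)** Poisson processes with intensities $\lambda,\lambda'$ are within total variation distance $[\int(\sqrt\lambda-\sqrt{\lambda'})^2]^{1/2}$.

**(F3)** For a uniform permutation $\pi$ of $m$ points, $\mathrm{Var}\sum_jc_{j\pi(j)}\le(m-1)^{-1}\sum_{j,l}c_{jl}^2$ (Hoeffding, 1951).

### A.1 A comparison for one bin

For kernels, write $H\preceq H'$ if $H'-H$ is positive semidefinite. By the Schur product theorem, such inequalities between positive semidefinite kernels can be multiplied pointwise.

**Lemma 1** *Let $w,q$ be positive probability vectors. Consider arrays $\Delta\ge-1$ with $\sum_iw_i\Delta_{ij}=\sum_jq_j\Delta_{ij}=0$ and $\sum w_iq_j\Delta_{ij}^2<1$. Let $\mathcal L_\Delta$ be the likelihood ratio of the margins of a table of independent Poisson counts with means $\Lambda w_iq_j(1+\Delta_{ij})$, relative to $\Delta=0$. Then*
$$0\preceq\mathbb E_0[\mathcal L_\Delta\mathcal L_{\Delta'}]\preceq\sum_{l\ge0}\Big[\min(1,\Lambda)\sum_{i,j}w_iq_j\Delta_{ij}\Delta'_{ij}\Big]^l.$$

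**Proof** The total $L$ is Poisson$(\Lambda)$ for every $\Delta$. Given $L$, list the row labels $i_1,\dots,i_L$ and the column labels $j_1,\dots,j_L$ in independent random orders. Then
$$\mathcal L_\Delta=\frac1{L!}\sum_\pi\prod_{e\le L}(1+\Delta_{i_ej_{\pi(e)}})=\sum_{l\le L}\binom Ll^{-1}\sum_{|A|=|B|=l}(\mathrm{Sym}\,\Delta^{\otimes l})(i_A,j_B),$$
where Sym averages over permutations of the column arguments. Terms with different $(A,B)$ are orthogonal under $\mathbb E_0$, because $\Delta$ and $\Delta'$ are centered in each argument. Thus
$$\mathbb E_0[\mathcal L_\Delta\mathcal L_{\Delta'}]=\sum_lP(L\ge l)\,\langle\mathrm{Sym}\,\Delta^{\otimes l},\mathrm{Sym}\,\Delta'^{\otimes l}\rangle_{L^2((w\otimes q)^{\otimes l})}.$$
Finally, Sym is an orthogonal projection and $P(L\ge l)\le\min(1,\Lambda)^l$. ∎

### A.2 The two models

Put
$$\eta=(4-\gamma)/32,\qquad\tau_X=m^{-\eta},\qquad\tau_Y^2=m^{3/4}/n,\qquad d=\lceil10\log_2M\rceil.$$
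Let $M^{-1}\le a\le a_0$, where $a_0$ is a small constant.

We build the latent processes as functions of $z$ in the complex disc $\mathbb D=\{|z|\le2\}$. For $f=\sum f_l(z/2)^l$ with real coefficients, write $\langle f,g\rangle=\sum f_lg_l$ and $\Pi f=\sum_{l=1}^df_l(z/2)^l$. Then $\|f\|\le\sup_{\mathbb D}|f|$. If $f(0)=0$, then also
$$\sup_{[0,1]}|f-\Pi f|\le M^{-10}\sup_{\mathbb D}|f|.\tag{2}$$

Let $X_i$ and $Y_j$ be polynomials in the range of $\Pi$, with independent $N(0,a^2\tau_X^2)$ and $N(0,a^2\tau_Y^2)$ coefficients respectively. With independent standard normal $\xi_{ij}$, set
$$e_{ij}(z)=\exp(a\xi_{ij}z-a^2z^2/2)-1,\qquad U_i=m^{-1}\sum_je_{ij}.$$
Call row $i$ *regular* if
$$\max_j|\xi_{ij}|\le(\log m)^{2/3},\qquad\sup_{\mathbb D}|U_i|\le am^{-1/2+\eta},\qquad m^{-1}\sum_j\sup_{\mathbb D}|e_{ij}|^2\le C_1a^2.$$
Each moment of $\sup_{|z|\le3}|e_{ij}|/a$ is bounded. By (F1) and Cauchy's formula, for a large constant $C_1$ a row is irregular with probability $O(m^{-A})$ for every $A$.

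For regular rows, put $u_i=\log(1+U_i)$. Let $G_i$ be independent Gaussian polynomials with the mean and covariance of $\Pi u_i$ given regularity. For $\psi:[0,1]\to[0,1]$, define at $z=\psi(t)$
$$\text{Model 1: }\ \lambda_{ij}=e^{X_i+Y_j}(1+e_{ij}),\qquad\text{Model 0: }\ \lambda_{ij}=e^{X_i+G_i+Y_j}.$$

After the means are moved into $\lambda_0$, both models satisfy C1. Model 1 has $R_Z(s,t)=a^2\psi(s)\psi(t)$, and Model 0 has $R_Z=0$. For $z\in[0,1]$, all latent processes and their $z$-derivatives have second moments at most $Ca^2$. Hence both models satisfy C2 when $a$ and $a^2\mathrm{Lip}(\psi)$ are small.

**Proposition 1** *Suppose that $\psi$ is constant on each bin and nonzero on $B$ bins. Put $\theta=\min(1,M/K)$ and $\delta=a^2\theta B/\sqrt M$. Then the laws of $(S,T)$ under Models 0 and 1 are within total variation distance $C\delta^{1/4}+o(1)$. The $o(1)$ is uniform in $K$, $a$, $\psi$ and $m\le n\le m^\gamma$.*

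### A.3 Proof of Proposition 1

We may assume that $\delta$ is below a small constant. Steps 1 and 2 give Model 1 exactly the margins of a product intensity. Step 3 shows that the remaining interaction cannot be detected. Step 4 makes the product model Gaussian.

**Preliminary bounds.** Condition on all rows being regular, at a cost of $o(1)$ in total variation. Let $\mathcal G$ be generated by the $X_i$ and the unordered rows of $(\xi_{ij})$. Given $\mathcal G$, the row orderings $\pi=(\pi_1,\dots,\pi_n)$ are independent uniform permutations. Define
$$D_{ij}=\frac{1+e_{ij}}{1+U_i}-1,\qquad w_i=\frac{e^{X_i+u_i}}{\sum_le^{X_l+u_l}},\qquad y_j=\frac{e^{Y_j}}{\sum_le^{Y_l}},$$
$$b_i=\sum_jy_jD_{ij},\qquad v_j=\sum_iw_iD_{ij}.$$
The $u_i$ and $w_i$ are $\mathcal G$-measurable.

Write $f\prec\epsilon$, or $f=O_\prec(\epsilon)$, if $P(\sup|f|>m^\kappa\epsilon)=O(m^{-A})$ for all $\kappa,A>0$. The supremum is over all indices and $z\in\mathbb D$, or $z\in[0,1]$ when intensities are concerned. Regularity gives, deterministically,
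$$\sum_jD_{ij}=0,\quad m^{-1}\sum_j|D_{ij}|^2\le Ca^2,\quad|D_{ij}|\le am^{o(1)},\quad|1+D_{ij}|^{-1}\le m^{o(1)}.\tag{3}$$
Also $X_i+u_i\prec m^{-\eta}$ and $Y_j\prec m^{-1/8}$. So $nw_i$ and $my_j$ are uniformly $1+o(1)$, outside an event of probability $O(m^{-A})$.

Put $\varrho=\tau_Y/m=m^{-1/8}M^{-1/2}$. We claim that
$$v_j\prec\frac a{\sqrt n},\qquad b_i\prec\frac{a\tau_Y}{\sqrt m},\qquad\sum_jy_jv_j\prec\varrho,\qquad\sum_iw_i(1+D_{ij})b_i\prec\varrho.\tag{4}$$
All derivatives are $O_\prec(m^C)$, so by a net argument it suffices to fix $z$.

The first bound is (F1) given $\mathcal G$. Each of the other quantities has the form $\sum_ly_l\Gamma_l$, where $\Gamma$ is independent of $Y$ and $\sum_l\Gamma_l=0$. By (F1),
$$\sum_ly_l\Gamma_l=\frac{\sum_l(e^{Y_l}-\mathbb Ee^{Y_l})\Gamma_l}{\sum_le^{Y_l}}\prec\frac{\tau_Y}m\Big(\sum_l|\Gamma_l|^2\Big)^{1/2}.$$
Taking $\Gamma_l=D_{il}$ and $\Gamma_l=v_l$ gives the second and third bounds. For the fourth, take $\Gamma_l=\sum_iw_i(1+D_{ij})D_{il}$. Then $\Gamma_j\prec1$. For $l\ne j$, the mean of $\Gamma_l$ given $\mathcal G$ is $O(1/m)$ by (3), and its fluctuation is $O_\prec(n^{-1/2})$. Thus $\sum_l|\Gamma_l|^2\prec1$, which proves (4).

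Since $M\varrho^2=m^{-1/4}$, (F2) shows that multiplying intensities of size $O_\prec(1)$ by $1+O_\prec(\varrho)$ costs $o(1)$ in total variation. We call such a change *negligible*.

**Step 1: shifting the account effects.** Replace $X_i$ by $X_i-\Pi\log(1+b_i)$ in Model 1. Do this only when all $b_i$ are holomorphic on $\mathbb D$ and bounded by $a\tau_Ym^{-0.49}$, which has probability $1-o(1)$.

Given $(Y,\xi)$, this is a deterministic shift of a Gaussian vector. Its Kullback–Leibler divergence is at most
$$Cn\tau_Y^2m^{-0.98}/\tau_X^2=Cm^{-0.23+2\eta}=o(1),$$
because $2\eta\le3/16$. By (2), a further negligible change gives the intensities
$$\lambda'_{ij}=e^{X_i+u_i+Y_j}\frac{1+D_{ij}}{1+b_i}.$$

**Step 2: matching the margins.** Put $\epsilon=an^{-1/2}m^{0.01}$. Let $\mathcal A$ be the event that $|nw_i-1|\le1/2$ and $|v_j|\le\epsilon$ on $\mathbb D$ for all $i,j$. It depends only on $(\mathcal G,\pi)$. Define
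$$\sigma_j=1_{\mathcal A}\,\Pi\log(1+v_j),\qquad\widetilde Y_j=Y_j+\sigma_j,\qquad\mu_{ij}=e^{X_i+u_i+\widetilde Y_j}.$$
By (2) and (4), and since $b_i^2\prec\varrho$,
$$\frac{\sum_j\mu_{ij}}{\sum_j\lambda'_{ij}}=1+\sum_jy_jv_j+O_\prec(M^{-10})=1+O_\prec(\varrho),$$
$$\frac{\sum_i\lambda'_{ij}}{\sum_i\mu_{ij}}=\frac{1+v_j-\sum_iw_i(1+D_{ij})b_i}{1+v_j}+O_\prec(\varrho)=1+O_\prec(\varrho).$$

Obtain $\lambda^*$ from $\lambda'$ by subtracting the row and column averages of $\lambda'-\mu$ and adding back its grand average. Then $\lambda^*$ and $\mu$ have exactly the same margins. Since $1/\lambda'\prec1$, the change is negligible, and $\lambda^*>0$ with probability $1-o(1)$.

Write $\lambda^*/\mu-1=\Delta=D+F$. Then
$$|F_{ij}|\le2(1+D_{ij})|v_j|+O_\prec(a\tau_Ym^{-1/2}+\varrho).\tag{5}$$
For arrays, let $[A,A']=M^{-1}\sum A_{ij}A'_{ij}$. A subscript $k$ denotes evaluation at the value $z_k$ of $\psi$ on bin $k$. Sums over $k$ run over the $B$ bins with $z_k\ne0$, since $\Delta$ vanishes on the others.

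By (F1) and (3), $n^{-1}\sum_i(1+D_{ij})^2\le C$ uniformly, with probability $1-o(1)$. Using (5), $\theta B\le M$ and $\theta Ba^2=\delta\sqrt M$, we obtain
$$\theta\sum_k[F_k,F_k]\le C\theta\sum_km^{-1}\sum_jv_j(z_k)^2+O_\prec(m^{-1/4}).$$
When all $w_i\le2/n$, the first term has mean at most $C\theta Ba^2/n\le C\delta$ given $\mathcal G$.

Let $\mathcal E$ be the event that $\mathcal A$ holds, that $\lambda^*>0$ and $1/2\le\mu\le2$ in every bin, and that
$$\max_k[F_k,F_k]\le a_0^2,\qquad\theta\sum_k[F_k,F_k]\le\sqrt\delta+m^{-1/8}.\tag{6}$$
Markov's inequality gives $P(\mathcal E^c)\le C\sqrt\delta+o(1)$. Given $\mathcal G$, both $\mathcal E$ and $\lambda^*$ are functions of $(\pi,\widetilde Y)$.

**Step 3: the second moment.** Let $Q$ be the following law of $(\mathcal G,\widetilde Y,S,T)$. The variables generating $\mathcal G$ keep their law, $\widetilde Y$ is independent of them with the law of $Y$, and the intensities are $\mu$. The $\lambda^*$ model, restricted to $\mathcal E$, has $Q$-density
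$$\mathcal L=\mathbb E_\pi\Big[1_{\mathcal E}\,g_\pi(\widetilde Y)\prod_k\mathcal L_{\Delta_k}\Big],\qquad g_\pi=\exp\sum_j\frac{\langle\sigma_j,\widetilde Y_j\rangle-\|\sigma_j\|^2/2}{a^2\tau_Y^2}.$$

Let primes refer to an independent copy $\pi'$ of $\pi$, and put $o_k=[D_k,D_k']$ and $f_k=[F_k,F'_k]$. Fix $\mathcal G$ and $\widetilde Y$, and consider kernels on the set of $\pi$ for which $\mathcal E$ holds. There each bin has total mean at most $2M/K$, and its cell probabilities under $\mu$ are at most $4/M$. Moreover,
$$2o_k+2f_k-[\Delta_k,\Delta_k']=[D_k-F_k,D'_k-F'_k]\succeq0.$$
Lemma 1 therefore gives
$$\prod_k\mathbb E_0[\mathcal L_{\Delta_k}\mathcal L_{\Delta'_k}]\preceq\prod_k\{1-16\theta(o_k+f_k)\}^{-1}.$$
Here $16(|o_k|+|f_k|)\le1/2$ if $a_0$ is small.

Integrate this kernel inequality against $1_{\mathcal E}g_\pi$ in both arguments. Then apply (6) and the bound $(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le1/2$. After replacing $1_{\mathcal E}$ by $1_{\mathcal A}$, we can integrate out $\widetilde Y$ and obtain
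$$\mathbb E_Q\mathcal L^2\le e^{C\sqrt\delta+o(1)}\,\mathbb E\Big[1_{\mathcal A}1_{\mathcal A'}\exp\Big(16\theta\sum_ko_k+C\theta\sum_ko_k^2+W\Big)\Big],\tag{7}$$
where $W=\sum_j\langle\sigma_j,\sigma'_j\rangle/(a\tau_Y)^2$. By Hölder's inequality, it suffices to treat the three terms separately, each multiplied by three. We work given $\mathcal G$.

Each $o_k$ is an average of $n$ independent centered variables $m^{-1}\sum_jD_{ij}D'_{ij}$. By (3) and (F3), these are bounded by $Ca^2$ and have variance at most $Ca^4/m$. The summands of $48\theta Bo_k$ are thus bounded by $C\delta\le1$, and their total variance is at most $C\delta^2$. Convexity and the bound $e^x\le1+x+x^2$ for $|x|\le1$ yield
$$\mathbb Ee^{48\theta\sum_ko_k}\le\max_k\mathbb Ee^{48\theta Bo_k}\le e^{C\delta^2}.$$

By Hoeffding's lemma, $o_k$ is sub-Gaussian with variance proxy $Ca^4/n$. Since $\theta Ba^4/n\le\delta$, the same convexity argument gives $\mathbb Ee^{3C\theta\sum_ko_k^2}\le e^{C'\delta}$.

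On $\mathcal A\cap\mathcal A'$, we have $\|\sigma'_j\|\le2\epsilon$ and $\|\sigma_j-\Pi v_j\|\le\epsilon^2$. As $m\epsilon^3/(a\tau_Y)^2\le m^{0.28}n^{-1/2}$,
$$W=\sum_i\sum_j\frac{\langle w_iD_{ij},\sigma'_j\rangle}{a^2\tau_Y^2}+o(1).$$
Fix $\pi'$ for which $\mathcal A'$ holds. The $n$ inner sums are then independent and centered. For every $\pi$, each of their terms is at most $n^{-1/2}m^{-0.74+o(1)}$ in absolute value. So the inner sums are uniformly $o(1)$, and by (F3) their total variance is at most $m^{-0.48+o(1)}$. Hence $\mathbb E[1_{\mathcal A}1_{\mathcal A'}e^{3W}]\le1+o(1)$.

Thus (7) is at most $1+C\sqrt\delta+o(1)$. Since $\mathbb E_Q\mathcal L=P(\mathcal E)$, we get $\mathbb E_Q|\mathcal L-1|\le C\delta^{1/4}+o(1)$. It follows that the law of $(S,T)$ under Model 1 is within $C\delta^{1/4}+o(1)$ of its law under the intensities $e^{X_i+u_i+Y_j}$.

**Step 4: restoring Gaussianity.** Replacing $u_i$ by $\Pi u_i$ is negligible. It remains to compare $X_i+\Pi u_i$ with $X_i+G_i$. Let $V$ and $G$ be the centered coefficient vectors of $\Pi u_i$ and $G_i$, divided by $a\tau_X$. Then $\|V\|\le\beta:=Cm^{-1/2+2\eta}$.

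On regular rows, $\|a\tau_XV-\Pi U_i\|\le Cam^{-1+2\eta}$. Without conditioning, independence gives $\|\mathbb E(\Pi U_i)^{\otimes3}\|\le Ca^3m^{-2}$. Conditioning on regularity changes this tensor by $O(a^3m^{-A})$. Therefore
$$\|\mathbb EV^{\otimes3}\|\le Cm^{-2+7\eta}\le C\beta^4.$$

Let $\Phi=N(0,I_d)$. By Jensen's inequality, the density of $\Phi*G$ relative to $\Phi$ is at least $e^{-\beta^2/2}$. The Hermite expansion used in moment matching (see Cai and Low, 2011) then gives
$$\chi^2(\Phi*V\,\|\,\Phi*G)\le e^{\beta^2/2}\sum_{l\ge3}\frac{\|\mathbb EV^{\otimes l}-\mathbb EG^{\otimes l}\|^2}{l!}\le C\beta^8.$$
For $l\ge4$ we used $\|\mathbb EV^{\otimes l}\|\le\beta^l$ and, with $\Sigma=\mathrm{Cov}(G)$,
$$\sum_{l\ge4}\|\mathbb EG^{\otimes l}\|^2/l!=\det(I-\Sigma^2)^{-1/2}-1-\tfrac12\mathrm{tr}\,\Sigma^2\le C\beta^8.$$
The rows are independent, and $n\beta^8\le Cm^{-(4-\gamma)/2}\to0$. This proves the proposition. ∎

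### A.4 Completion of the proof

Part (b) is Proposition 1 with $\psi\equiv1$.

For part (a), refining the bins can only reduce the risk. If $K<\sqrt M$, replace it by a multiple in $[\sqrt M,2\sqrt M]$, which changes $r$ by a bounded factor. We may thus assume $K\ge\sqrt M$, so that $Kr\ge1$. For a small constant $c_1$, take
$$a^2=c_1r,\qquad\psi(x)=\big(1-\mathrm{dist}(x,\{s,t\})/r\big)_+.$$
Both models are in $\mathcal P$, and their values of $R_Z(s,t)$ differ by $c_1r$.

Replace $\psi$ on each bin by its value at the left endpoint. This changes $\psi$ by at most $1/(Kr)$, on a set of length at most $Cr$. In either model, the mean of the integral in (F2), summed over cells, is at most $CMra^2/(Kr)^2\le Cc_1$.

The step function has $B\le CKr$, so $\delta\le Cc_1r^2K_*/\sqrt M=Cc_1$. By Proposition 1, the original models are within total variation distance $1/2$ for small $c_1$ and large $m$. Le Cam's two-point inequality gives $\mathcal R(s,t)\ge c_1r/8$. ∎

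## Appendix B: Proof of Theorem 2

Write $O_*(\epsilon)$ for a variable whose $L^p$ norm is at most $C_p\epsilon$ for every $p$. Such bounds can be multiplied and averaged. Put $\epsilon_h=h+\sqrt M/(K_*h)+1/m$.

**Step 1: the latent tables.** At time $t$, define
$$x_i=\frac{e^{X_i}}{\sum_le^{X_l}},\qquad y_j=\frac{e^{Y_j}}{\sum_le^{Y_l}},\qquad e_{ij}=e^{Z_{ij}-R_Z(t,t)/2}-1.$$
Let $e_{i\cdot}=\sum_jy_je_{ij}$, $e_{\cdot j}=\sum_ix_ie_{ij}$ and $e_{\cdot\cdot}=\sum x_iy_je_{ij}$. By (F1) given $(X,Y)$, these are $O_*(m^{-1/2})$, $O_*(n^{-1/2})$ and $O_*(M^{-1/2})$. By Jensen's inequality, $nx_i$, $my_j$, $1+e_{\cdot\cdot}$ and their reciprocals are $O_*(1)$.

The cell probabilities at time $t$ are $p_{ij}=x_iy_j(1+e_{ij})/(1+e_{\cdot\cdot})$. Let $w,q$ be their margins, and put $P(t)=wq^\top$ and $C(t)=p-wq^\top$. Then
$$P_{ij}=x_iy_j[1+e_{i\cdot}+e_{\cdot j}+O_*(1/m)],\qquad C_{ij}=x_iy_j[e_{ij}-e_{i\cdot}-e_{\cdot j}+O_*(1/m)].\tag{8}$$

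Let $\omega(u,v)=M\sum_{i,j}x_i(u)x_i(v)y_j(u)y_j(v)$, so that $\omega^{\pm1}=O_*(1)$. We have
$$\begin{aligned}M\,\mathrm{tr}[C(u)^\top C(v)]&=(e^{R_Z(u,v)}-1)\,\omega(u,v)+O_*(1/m),\\ M\,\mathrm{tr}[P(u)^\top P(v)]&=\omega(u,v)+O_*(1/m).\end{aligned}\tag{9}$$
To see this, expand using (8) and apply (F1) given $(X,Y)$:

- The products $e_{ij}(u)e_{ij}(v)$ are independent with mean $e^{R_Z(u,v)}-1$. Their weighted average fluctuates by $O_*(M^{-1/2})$.
- The terms linear in $e_{i\cdot}$ or $e_{\cdot j}$ also contribute $O_*(M^{-1/2})$.
- In $e_{ij}(u)e_{i\cdot}(v)$, summing first over $j$ gives two factors of size $O_*(m^{-1/2})$. The column terms are analogous.
- All remaining terms are individually $O_*(1/m)$.

By C2, latent increments over a distance $x$ are $O_*(\sqrt x)$. The cell probabilities $p_k$ of bin $k$ are an average of $p(t)$ over the bin, weighted by the total intensity. If $t_\ell$ is the center of the block containing that bin, it follows that
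$$M[p_{k,ij}-p_{ij}(t_\ell)]=O_*(K_*^{-1/2}).\tag{10}$$

**Step 2: conditional means.** Let $\mathcal F$ be generated by the latent processes and the bin totals. Given $\mathcal F$, the events have independent label pairs, with law $p_k$ in bin $k$. Let $\iota_\ell$ indicate that both bins of block $\ell$ are nonempty. For such a block, mark its second bin by a prime, and put $\kappa=LL'/(L+L')=O_*(M/K_*)$. Then
$$\mathbb E[\widehat C_\ell|\mathcal F]=\frac\kappa L(p-wq^\top)+\frac\kappa{L'}(p'-w'q'^\top)+\kappa(w-w')(q-q')^\top.$$
Since $\kappa/L+\kappa/L'=1$, (10) gives, entrywise,
$$\begin{aligned}M\,\mathbb E[\widehat C_\ell|\mathcal F]&=\iota_\ell MC(t_\ell)+O_*(K_*^{-1/2}+M/K_*^2),\\ M\,\mathbb E[\widehat P_\ell|\mathcal F]&=\iota_\ell MP(t_\ell)+O_*(K_*^{-1/2}).\end{aligned}\tag{11}$$
Both errors are $O_*(\epsilon_h)$.

**Step 3: conditional variances.** We claim that the conditional covariance operators of $\widehat C_\ell$ and $\widehat P_\ell$ are bounded by diagonal operators with entries $O_*(1/M)$. Let $\phi$ be any array. For $\widehat P_\ell$, Jensen's inequality bounds the conditional second moment of $\mathrm{tr}(\phi^\top\widehat P_\ell)$ by $\sum w_iq'_j\phi_{ij}^2$.

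For $\widehat C_\ell$, use the Efron–Stein inequality. Take one event in the first bin, with centered label indicators $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$. The two differences defining $\widehat C_\ell$ are $A+\alpha/L$ and $B+\beta/L$, where $A,B$ depend only on the other events. The part of $\mathrm{tr}(\phi^\top\widehat C_\ell)$ involving this event is
$$\kappa\left(\alpha^\top\phi B/L+A^\top\phi\beta/L+\alpha^\top\phi\beta/L^2\right).$$
Given $\mathcal F$, Cauchy–Schwarz yields
$$\mathbb E(\alpha^\top\phi B)^2\le\sum_{i,j}\phi_{ij}^2w_i\left[\|q-q'\|^2+(q_j+q_j')/\kappa\right],$$
$$\mathbb E(\alpha^\top\phi\beta)^2\le4\sum_{i,j}\phi_{ij}^2(p_{ij}+3w_iq_j).$$
The middle term is symmetric to the first. Sum over the events in both bins, using $\kappa\le\min(L,L')$. By (10) and $K_*^2\ge M$, we have $\kappa\|q-q'\|^2=O_*(1/m)$ and $\kappa\|w-w'\|^2=O_*(1/n)$. This proves the claim.

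The averages at $s$ and $t$ use disjoint blocks, so they are conditionally independent. Their conditional means have entries $O_*(1/M)$, and their covariances have diagonal bounds $O_*(1/(MJ))$. After multiplication by $M$, both traces in (1) therefore have conditional variance
$$O_*(M/J^2+1/J)=O_*(\epsilon_h^2).$$

**Step 4: the ratio.** Let $\Omega=J^{-2}\sum_{\ell,\ell'}\iota_\ell\iota_{\ell'}\omega(t_\ell,t_{\ell'})$, summed over the two sets of blocks. Let $\Omega_0$ be its mean given the latent processes. Its variance given those processes is $O_*(1/J)$.

A bin with total mean $\Lambda_k$ is nonempty with probability at least $(1+1/\Lambda_k)^{-1}$. Since bins have width at least $1/M$, we have $1/\Lambda_k=O_*(1)$. Jensen's inequality gives $1/\Omega_0=O_*(1)$.

All blocks used lie within $Ch$ of $s$ or $t$ respectively. By (9), (11) and Step 3,
$$M\,\mathrm{tr}(\bar C_s^\top\bar C'_t)=(e^{R_Z(s,t)}-1)\Omega_0+\zeta_1,\qquad M\,\mathrm{tr}(\bar P_s^\top\bar P'_t)=\Omega_0+\zeta_2,$$
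with $\|\zeta_1\|_2+\|\zeta_2\|_2\le C\epsilon_h$. Hence
$$|\widehat R_{Z,h}(s,t)-R_Z(s,t)|\le C(|\zeta_1|+|\zeta_2|)/\Omega_0.$$
This follows by direct calculation when $|\zeta_2|\le\Omega_0/2$, and from the truncation otherwise. Cauchy–Schwarz completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use the following result of Bai and Hsing (2005), in the form of Jiao et al. (2025, Theorem 1). Let a probability table $p$ have margins $w,q$, and let $s_1,s_2,\dots$ be the singular values of
$$\Psi_{ij}=(p_{ij}-w_iq_j)/\sqrt{w_iq_j}.$$
Consider the likelihood ratio of the margins of $L$ draws from $p$, relative to $L$ draws from $wq^\top$. Its second moment under the latter law is the coefficient of $x^L$ in $(1-x)^{-1}\prod_l(1-xs_l^2)^{-1}$. In particular, if $\|\Psi\|_{\rm op}\le1/2$, the Kullback–Leibler divergence is at most $2\|\Psi\|_F^2$ for every $L$.

Replacing $K$ by its smallest multiple that is at least $m$ adds at most $1/n$ to $K/M$. So assume $K\ge m$. We use the notation of Appendix B, without merging bins. Let $t_k$ be the center of bin $k$ and $\Lambda_k^\circ=\mathbb E[\Lambda_k|X,Y]$. Let $P_k$, $Q_k$ and $Q_k^\circ$ be the laws of the margins of Poisson tables with means
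$$\Lambda_kp_k,\qquad\Lambda_kw_kq_k^\top,\qquad\Lambda_k^\circ x(t_k)y(t_k)^\top.$$

The last law depends only on $(X,Y)$. The function $\log(dQ_k/dQ_k^\circ)$ is affine in the margins, which have the same means under $P_k$ and $Q_k$. The conditional mutual information therefore satisfies
$$I(Z;S,T|X,Y)\le\sum_k\mathbb E\,\mathrm{KL}(P_k\|Q_k^\circ)=\sum_k\mathbb E\left[\mathrm{KL}(P_k\|Q_k)+\mathrm{KL}(Q_k\|Q_k^\circ)\right].$$

We have $\Lambda_k=O_*(M/K)$ and $\Lambda_k/\Lambda_k^\circ=1+O_*(M^{-1/2})$. By (8) and the argument for (10), the cell means of $Q_k$ and $Q_k^\circ$ have ratios $1+O_*(m^{-1/2})$. The second divergence thus has mean at most $CM/(Km)$.

For the first divergence, the same expansions give
$$\Psi_{ij}=\sqrt{x_iy_j}\,[e_{ij}+O_*(m^{-1/2})].$$
Hence $\|\Psi\|_F=O_*(1)$. Let $\Psi^0_{ij}=\sqrt{x_iy_j}\,e_{ij}$. In $\mathbb E\,\mathrm{tr}[(\Psi^0\Psi^{0\top})^2]$, only terms with a repeated row or column survive, so this mean is at most $C/m$. It follows that $P(\|\Psi\|_{\rm op}>1/2)\le C/m$.

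On that event, data processing gives $\mathrm{KL}(P_k\|Q_k)\le\Lambda_k\|\Psi\|_F^2$. Off it, use the cited result. By Cauchy–Schwarz,
$$I(Z;S,T|X,Y)\le C(K+M/\sqrt m).$$

The scores are independent given $(X,Y)$, so their individual conditional mutual informations with $(S,T)$ sum to at most this amount. Finally, a law with mean $x$ has divergence at least $x^2/(2\eta^Z)$ from $N(0,\eta^Z)$. Applying this to each posterior gives
$$\sum_{i,j}\mathbb E\big(\mathbb E[\xi^Z_{ij}|S,T,X,Y]\big)^2\le C\eta^Z(K+M/\sqrt m).$$
The posterior mean minimizes mean squared error, and the theorem follows. ∎
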